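# Verifying Halfspaces with Tsybakov Noise: Optimal Label Complexity Beyond Stationary Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many labels an active learner needs to check a $d$-dimensional halfspace supplied by an untrusted party, under Tsybakov noise with exponent $\alpha$ and a well-behaved unlabeled distribution. The algorithm of Li and Zhang (2024) checks its own candidates by measuring a gradient. Using a stronger certificate, we determine the optimal number of labels jointly in the dimension and the accuracy, up to logarithmic factors, for every $\alpha\in(0,1)$. To guarantee angle $\theta$ to the Bayes classifier, it is
$$\min\Big\{d\,\theta^{-\frac{2-2\alpha}{\alpha}},\ \ d^{\frac{2+\alpha}{6\alpha}}\,\theta^{-\frac{2-2\alpha}{\alpha}},\ \ \sqrt d\,\theta^{-\frac{4-4\alpha}{3\alpha-1}}\Big\},$$
where the last term is present only for $\alpha>1/3$. At high accuracy, checking therefore improves on the margin-based learning rate by a power of $d$ exactly when $\alpha>2/5$. We also determine the optimal rate for excess error. Finally, we give a polynomial-time verifier for which the corresponding threshold is $\alpha=1/2$, and a matching lower bound for low-degree tests.

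## 1 Introduction

An active learner sees many unlabeled examples and pays only for the labels it requests. We consider a learner who is handed a classifier, together with a purported proof of its quality, by someone it does not trust. The learner must either reject or output a good classifier, and it hopes to spend fewer labels than learning would cost.

Our classifiers are halfspaces $h_w(x)=\operatorname{sign}\langle w,x\rangle$, and the labels obey the following condition of Tsybakov (2004).

**Definition 1 (Tsybakov noise).** Let $A>0$ and $\alpha\in(0,1)$. A distribution $D$ on $\mathbb R^d\times\{\pm1\}$ has $(A,\alpha)$-Tsybakov noise with respect to a unit vector $w^*$ if $\eta(x)=\mathbb P(y\ne h_{w^*}(x)\mid x)$ satisfies $\mathbb P(\frac12-\eta(x)\le r)\le Ar^{\alpha/(1-\alpha)}$ for all $r\in[0,\frac12]$.

Earlier work offers two ways to guarantee angle at most $\theta$ to $w^*$ under structured unlabeled distributions.

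- **Learn from scratch.** Margin-based learning uses $\tilde O(d\theta^{-(2-2\alpha)/\alpha})$ labels but is inefficient (Balcan and Long, 2013). The efficient learners of Diakonikolas et al. (2020c) and Zhang and Li (2021) use more.
- **Measure a gradient.** Li and Zhang (2024) prove that, for $\alpha>1/3$, approximate stationary points of a sigmoid loss of width about $\theta^{2\alpha/(3\alpha-1)}$ are close to $\pm w^*$. They select among candidates by estimating gradient norms with a label-efficient oracle. In effect, stationarity serves as a certificate.

This raises the question of whether stationarity is the right certificate, and of what the best certificate costs to check.

**Our contributions.** Write $\kappa=1/\alpha$. For $j\in\{2,3\}$, define
$$\Phi_j(\theta)=\min\Big\{d\,\theta^{2-2\kappa},\ \ d^{\frac12+\frac{\kappa-1}{j}}\,\theta^{2-2\kappa},\ \ \sqrt d\,\theta^{-\frac{4(\kappa-1)}{3-\kappa}}\Big\},\tag{1}$$
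omitting the last term when $\kappa\ge3$. The rate in the abstract is $\Phi_3$.

1. With polynomially many unlabeled examples, $\tilde\Theta(\Phi_3)$ labels are necessary and sufficient (Theorem 1). The upper bound uses one message of $O(d^2)$ numbers. The lower bound allows arbitrary interaction and adaptive queries, and it holds for Gaussian data.
2. The same message can be checked in polynomial time with $\tilde O(\Phi_2)$ labels. On non-adaptively chosen labels, polynomial tests of degree nearly $d$ can do no better (Theorem 2).
3. For excess error $\epsilon$, the optimal rate is a minimum of four explicit terms (Corollary 3).

The last term of (1) comes from the width chosen by Li and Zhang, and it is the smallest when $d$ is large compared with $1/\theta$. When $\theta$ is a small enough inverse polynomial in $d$, the middle term decides whether there is any saving. Its exponent of $d$ is below one for $\alpha>2/5$ when $j=3$, and for $\alpha>1/2$ when $j=2$. For example, at $\alpha=1/2$,
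$$\Phi_3=\min\{d^{5/6}\theta^{-2},\ \sqrt d\,\theta^{-4}\},\qquad \Phi_2=\min\{d\,\theta^{-2},\ \sqrt d\,\theta^{-4}\}.$$

| Work | Labels | Range of $\alpha$ | Efficient? |
|---|---|---|---|
| Balcan and Long (2013), learning | $d\theta^{-(2-2\alpha)/\alpha}$ | all | No |
| Diakonikolas et al. (2020c), learning | $(d/\theta)^{O(1/\alpha)}$ | all | Yes |
| Zhang and Li (2021), learning | $d\theta^{-(2-2\alpha)/(2\alpha-1)}$ | $>1/2$ | Yes |
| Li and Zhang (2024), gradient check | $d\theta^{-(4-2\alpha)/(3\alpha-1)}$ | $>1/3$ | Yes |
| This work | $\Phi_2(\theta)$ | all | Yes |
| This work | $\Phi_3(\theta)$, optimal | all | No |

*Table 1: Labels that suffice to guarantee angle $\theta$, up to logarithmic factors. The first row is for log-concave marginals.*

**Key idea 1: A centered and spread reweighting.** The certificate reweights a band of width $\sigma=\theta t$ next to the claimed boundary. Under the new weights, the label signal has mean zero and a substantial second moment in every direction along the boundary. Such weights come from a convex program.

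**Key idea 2: Three ways to expose a false certificate.** If the claimed boundary is wrong, the noise condition creates a drift of order $\rho\approx\sigma^{\kappa-1}$ in an unknown direction. Detecting a drift costs $\sqrt d/\rho^2$ labels. The drift can be cancelled, but only by signal of mass about $\rho/t$ in a slab of width $t$. If $t^2\ll\rho$, the slab is too thin to hold that much. Otherwise an eigenvalue test exposes the cancellation with $dt^2/\rho^2$ labels, and a search over all slabs does so with $dt^3/\rho^2$. Optimizing $t$ gives (1).

**Key idea 3: Hiding the slab from adaptive queries.** Our hard instances carry out exactly this cancellation. We control the low-order terms of their likelihood ratio by the Fourier growth of decision trees. Since the verifier may request far more than $d$ labels, the remaining terms need a separate martingale truncation.

## 2 Related Work

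**Verification of learning.** Goldwasser et al. (2021) introduced PAC verification. Mutreja and Shafer (2023) proved a distribution-free lower bound of $\Omega(\sqrt d/\epsilon^2)$ random samples for VC dimension $d$, and we use their reduction from a testing problem. Ngo and Kim (2026) construct certificates for statistical query algorithms. Testable learners (Gollakota et al., 2023; Goel et al., 2025) check distributional assumptions, whereas we take those assumptions as given.

**Reweighting under Tsybakov noise.** The sigmoid loss analysis originates with Diakonikolas et al. (2020a). Diakonikolas et al. (2020b, 2020c) use reweightings to certify that a halfspace is *not* optimal. The latter paper also recenters a band and examines its second-order Chow parameters, to find a warm start under log-concave marginals. These ideas, and the spreading transform of Forster (2002), are the closest precedents for our certificate of optimality.

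**Testing and lower bounds.** Estimating the norm of $\mathbb E[yx]$ from about $\sqrt d$ labels follows Balcan et al. (2012). So does the use of nearly orthogonal subsets of a Gaussian pool, which gave them an $\tilde\Omega(d^{1/3})$ lower bound for active testing. Moment matching along a hidden direction follows Diakonikolas et al. (2017). The Fourier growth method is from Tal (2020) and Sherstov et al. (2021). For low-degree tests as evidence of hardness, see Hopkins (2018).

## 3 Preliminaries

We use the same unlabeled distributions as Li and Zhang. They include all isotropic log-concave distributions.

**Definition 2 (Well-behaved marginals).** A marginal on $\mathbb R^d$, $d\ge2$, is well-behaved with parameters $(L,R,U,\beta)$ if:

- every two-dimensional projection has a density that is at most $U$ everywhere and at least $L$ on the disk of radius $R$;
- $\mathbb P(|\langle b,x\rangle|\ge r)\le e^{1-r/\beta}$ for all unit $b$ and all $r>0$.

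Constants $c,C>0$ may change between occurrences and depend only on $A,\alpha,L,R,U,\beta$. The notation $\tilde O$ also hides powers of logarithms of $d$ and the accuracy parameters. Running time counts arithmetic operations. We write $m(x)=\mathbb E[y\mid x]$. Almost surely, $m(x)$ is nonzero and has the sign of $\langle w^*,x\rangle$.

**Definition 3 (Active verification).** A verifier sees the unlabeled parts of $N$ independent examples from $D$, called the pool. It may adaptively request their labels, and each example has a single label. It exchanges messages with a prover, who knows $D$ and is computationally unrestricted, but does not see the verifier's data. It then rejects or outputs a unit vector. It *verifies to angle $\theta$* if, for every $D$ satisfying Definitions 1 and 2:

- some prover makes it output a vector within angle $\theta$ of $w^*$ with probability at least $2/3$;
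- no prover makes it output a vector at a larger angle with probability above $1/3$.

Verification to excess error $\epsilon$ is defined in the same way, using the criterion $\mathbb P(h_w(x)\ne y)-\mathbb P(h_{w^*}(x)\ne y)\le\epsilon$.

For $\theta\in(0,1]$, let $t_1=\theta^{(\kappa-1)/(3-\kappa)}$ if $\kappa<3$, and $t_1=0$ otherwise. For $j\in\{2,3\}$, let $t_j=\max\{d^{-1/(2j)},t_1\}$. Then
$$\Phi_j(\theta)=\min\{d\theta^{2-2\kappa},\ \sqrt d\,(\theta t_j)^{2-2\kappa}\},\qquad (\theta t)^{\kappa-1}\le t^2\quad\text{for }t_1\le t\le1.\tag{2}$$

## 4 Algorithm

The verifier has parameters $\theta,t\in(0,1]$ and a mode $j\in\{1,2,3\}$. Put $\sigma=\theta t$. The weight $\psi$, threshold $\rho$, statistic $S_j$ and batch size $n$ are defined in the subsections below. The lemmas are proved in Appendix A.

> **Algorithm 1: Verifying a halfspace**
> 1. Receive a certificate $(w,g,X)$. Reject if it is malformed.
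> 2. Query each pool example $x$ with probability $\psi(x)$ until three batches of $n$ labels are collected. Reject if the pool runs out.
> 3. Average $y(x-\langle w,x\rangle w)$ over each of the first two batches. Reject if the two averages have inner product above $\rho^2/2$.
> 4. Compute the empirical version $\hat S_j$ of $S_j$ on the third batch. Reject if $\hat S_j>\rho$.
> 5. Return whichever of $\pm w$ makes fewer mistakes on $C$ fresh labeled examples.

### 4.1 The certificate

Set
$$c_1=\tfrac{LR}{2}\min\{1,\tfrac R2\},\qquad r_0=\min\{1,\tfrac{c_1}{8U}\},\qquad \nu=r_0^2/4.$$
A *certificate* consists of a unit vector $w$, a vector $g\perp w$, and a positive semidefinite matrix $X$ with trace one and $Xw=0$. Write $u=\langle w,x\rangle$ and $x_\perp=x-uw$. For a unit vector $b\perp w$, write $z=\langle b,x\rangle$. Define
$$q(x)=\langle g,x\rangle+x^\top Xx-\nu,\qquad \psi(x)=\mathbf 1\{0<u\le\sigma\}\cdot\min\{1,\max\{0,q(x)/\nu\}\}.$$
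The examples queried in line 2 follow the law $\mathbb E_\psi[\,\cdot\,]=\mathbb E[\psi\,\cdot\,]/\mathbb E\psi$. Even a dishonest prover cannot make this law degenerate.

**Lemma 1.** There are $\omega=c\sigma^{\kappa-1}\le1$ and $\Lambda=C\ln(3/\sigma)\ge2$ such that, for every certificate and every unit $b\perp w$:

1. $\mathbb E\psi\ge c_1\sigma/2$;
2. $\mathbb P_\psi(|z|\le r)\le r/(2r_0)$ for all $r>0$;
3. $\mathbb E_\psi[|m|\mathbf 1\{|z|>r_0\}]\ge\omega$;
4. $\mathbb E_\psi[z^2\mathbf 1\{|z|>\Lambda\}]\le\nu\omega/4$.

The honest prover sends the certificate given by the next lemma.

**Lemma 2.** There is a certificate with $w=w^*$ such that $\mathbb E_\psi[yx_\perp]=0$ and $\mathbb E_\psi[yz^2]\ge\nu\,\mathbb E_\psi[y]$ for all unit $b\perp w$.

### 4.2 The three modes

Line 3 tests whether $\mathbb E_\psi[yx_\perp]$ vanishes. With the derivative of the sigmoid in place of $\psi$, this vector would be a multiple of Li and Zhang's gradient. Mode 1 tests nothing more, so $S_1=0$.

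Mode 2 uses an eigenvalue, taken on $w^\perp$. With $\tilde u=u/\sigma$,
$$S_2=t\Big(\tfrac\nu2\big|\mathbb E_\psi[y\tilde u]\big|+\tfrac\nu2\big|\mathbb E_\psi[y\tilde u^2]\big|-\lambda_{\min}\big(\mathbb E_\psi[yx_\perp x_\perp^\top]\big)\Big).$$
Mode 3 searches over slabs. With $\bar t=2\Lambda^2t/\nu$,
$$S_3=\sup_{b\perp w,\ \|b\|=1}\mathbb E_\psi[yQ_b],\qquad Q_b=-z\mathbf 1\{|z|\le t\}-\bar t\,\mathbf 1\{|z|>2\bar t\}.$$
Set $\rho=r_0^3\omega/128$. We require
$$t^2\le r_0^2\omega\ \text{ in mode 1},\qquad \bar t\le r_0/8\ \text{ in modes 2 and 3}.\tag{3}$$

**Lemma 3.** Assume (3). The certificate of Lemma 2 has $S_j\le0$. Every certificate with $\sin\angle(w,w^*)\ge\theta$ has $\|\mathbb E_\psi[yx_\perp]\|+S_j\ge4\rho$.

### 4.3 Label-efficient estimation

**Lemma 4.** Assume (3). There is a batch size
$$n=\tilde O\Big(\frac{\sqrt d}{\rho^2}\Big)\ \text{ in mode 1},\qquad n=\tilde O\Big(\frac{\sqrt d+dt^j}{\rho^2}+\frac{dt}{\rho}\Big)\ \text{ in mode }j\in\{2,3\},$$
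such that, for every certificate, the following hold with probability at least $0.95$. Line 3 passes if $\mathbb E_\psi[yx_\perp]=0$ and rejects if $\|\mathbb E_\psi[yx_\perp]\|\ge\rho$. Moreover, $|\hat S_j-S_j|\le\rho$.

## 5 Performance Guarantees

The lower bounds hold even when the verifier need only handle the standard Gaussian marginal. They assume
$$A\ge A_0(\alpha),\qquad N\ge d\ge C\ln N.\tag{4}$$

**Theorem 1.** Let $\theta\in(0,1/8]$.

(a) With suitable parameters, Algorithm 1 verifies to angle $\theta$ using $\tilde O(\Phi_3(\theta))$ labels and a pool of size $\operatorname{poly}(d,1/\theta)$.

(b) Under (4), every verifier to angle $\theta$ needs at least $c\,\Phi_3(\theta)/\ln^2N$ labels.

**Theorem 2.** Let $\theta\in(0,1/8]$.

(a) With suitable parameters, Algorithm 1 verifies to angle $\theta$ using $\tilde O(\Phi_2(\theta))$ labels and $\operatorname{poly}(d,1/\theta)$ time.

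(b) Under (4), there are a Gaussian Tsybakov instance $D_0$ and a random such instance $D_v$ whose Bayes normals are more than $2\theta$ apart with probability at least $0.99$, and which have the following property. With probability at least $0.99$ over the pool, every polynomial $p$ of degree at most $cd/\ln N$ in at most $c\,\Phi_2(\theta)/\ln^2N$ of the labels satisfies
$$|\mathbb E_v\mathbb E_{D_v}p-\mathbb E_{D_0}p|\le0.1\sqrt{\operatorname{Var}_{D_0}p}.\tag{5}$$
These moments are conditional on the pool, and $p$ may depend on the pool arbitrarily.

A one-message verifier that is given the honest certificate for $D_0$ must distinguish these instances. Part (b) is therefore evidence that $\Phi_2$ is optimal for efficient one-message verifiers which, like Algorithm 1, choose their queries without looking at labels. It is not a running-time lower bound.

**Corollary 3.** For $\epsilon\le c$, verification to excess error $\epsilon$ is possible with one message, a pool of size $\operatorname{poly}(d,1/\epsilon)$, and $\tilde O(\Psi(\epsilon))$ labels, where
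$$\Psi(\epsilon)=\min\Big\{d\,\epsilon^{2\alpha-2},\ \ d^{\frac{8-5\alpha}6}\epsilon^{2\alpha-2},\ \ d^{\frac{3-\alpha}{2+2\alpha}}\epsilon^{-\frac{4-4\alpha}{1+\alpha}},\ \ \sqrt d\,\epsilon^{-\frac{4-4\alpha}{3\alpha-1}}\Big\}.$$
The last two terms are present only for $\alpha>1/3$. Under (4), every verifier needs at least $c\,\Psi(\epsilon)/\ln^2N$ labels.

### 5.1 Upper bounds

*Proof of Theorems 1(a) and 2(a).* Assume (3). By Lemma 1, a pool of size $Cn/\sigma$ runs out with probability at most $0.01$. On the event of Lemma 4, the honest certificate passes, by Lemmas 2 and 3. If instead $\sin\angle(w,w^*)\ge\theta$, then either $\|\mathbb E_\psi[yx_\perp]\|\ge\rho$ or $S_j\ge3\rho$, and the verifier rejects.

If $\sin\angle(w,w^*)<\theta$, some $w'\in\{\pm w\}$ is within angle $2\theta$ of $w^*$. For $\theta$ below a constant $\theta_0$, Facts 1 and 2 of Appendix B give
$$\mathbb E[yh_{w'}]\ge\mathbb E|m|-2\,\mathbb P(h_{w'}\ne h_{w^*})\ge c.$$
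Line 5 then returns $w'$ with probability at least $0.99$. So running the algorithm with $\min\{\theta/2,\theta_0\}$ verifies to angle $\theta$, with failure probability below $0.1$. This substitution changes (1) only by a constant factor.

It remains to choose $t$. Fix $j\in\{2,3\}$ and let $\ell=C\ln^3(3d/\theta)$. Each of the following choices satisfies (3).

- Mode $j$ with $t=1/\ell$ uses $\tilde O(d\theta^{2-2\kappa})$ labels.
- If $t_j=t_1$, then $\kappa<3$. Use mode 1 with $t=ct_1$, for which $t^2/\sigma^{\kappa-1}=c^{3-\kappa}$. This takes $\tilde O(\sqrt d\,(\theta t_j)^{2-2\kappa})$ labels.
- If $t_j=d^{-1/(2j)}$, use mode $j$ with $t=t_j/\ell$. Here $dt_j^j=\sqrt d$, and $(\theta t_j)^{\kappa-1}\le t_j^2\le t_j^{j-1}$ by (2). Hence all terms in Lemma 4 are $\tilde O(\sqrt d\,(\theta t_j)^{2-2\kappa})$.

By (2), the cheapest choice uses $\tilde O(\Phi_j)$ labels. Modes 1 and 2 need only averages and eigenvalue computations, so they run in polynomial time. ∎

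### 5.2 Lower bounds

Write a Gaussian example as $x=(u,x')\in\mathbb R\times\mathbb R^{d'}$, where $d'=d-1$. Let $Z$ be standard normal, with density $\varphi$. Fix $\theta\in(0,1]$, a positive $t\in[t_1,1]$, and $\lambda\in[0,1]$. For $u>0$, put $\tau=u/\theta$ and $\bar\tau=\min\{\tau,1\}$, and define
$$s(u)=c_0\big(\min\{u,1\}^{\kappa-1}+\lambda\mathbf 1\{1\le\tau\le2\}\big),\qquad B(\tau)=\frac{3\varphi(\tau)\mathbf 1\{\tau\ge t\}}{\varphi(0)-\varphi(\bar\tau)},$$
$$f(u,z)=s(u)\big(3\cdot\mathbf 1\{z>-\tau\}-1+B(\tau)\mathbf 1\{-\bar\tau<z<0\}\big).$$
Here $c_0$ is a small absolute constant, and the last term of $f$ is the slab that cancels the drift. Extend $f$ by $f(-u,-z)=-f(u,z)$, and let $f_0(u)=\mathbb Ef(u,Z)$.

The instance $D_0$ has $m(x)=f_0(u)$. For $v\sim\mathcal N(0,I/d')$, the instance $D_v$ has $m(x)=f(u,\langle v,x'\rangle)$.

Let $T_rh(z)=\mathbb Eh(rz+\sqrt{1-r^2}Z)$, and let $\|\cdot\|_2$ be the Gaussian $L^2$ norm.

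**Lemma 5.** We have $|f|\le1/20$. The instances $D_0$ and $D_v$ have $(A_0(\alpha),\alpha)$-Tsybakov noise, with normals proportional to $(1,0)$ and $(1,\theta v)$. For every $u\ne0$, the function $h=f(u,\cdot)-f_0(u)$ satisfies
$$|\mathbb E[Zh(Z)]|\le a_1,\qquad\|T_{1/2}h\|_2^2\le a_2^2,\qquad\mathbb E\,h(\sqrt2Z)^2\le a_3^2,$$
where $a_1=C(\theta t)^{\kappa-1}$ and $a_j^2=C\big(\lambda^2+\theta^{2\kappa-2}+(\theta t)^{2\kappa-2}t^{-j}\big)$ for $j\in\{2,3\}$.

**Lemma 6.** Assume (4), and let $n\le c\min\{\sqrt d/a_1^2,\ d/a_j^2\}/\ln^2N$.

(a) If $j=2$, then with probability at least $0.99$ over the pool, (5) holds for all polynomials of degree at most $cd/\ln N$ in at most $n$ labels.

(b) If $j=3$, every randomized algorithm that adaptively requests at most $n$ labels satisfies $\mathbb E_v\mathbb P_{D_v}(\text{accept})\ge\mathbb P_{D_0}(\text{accept})-0.1$.

*Proof of Theorems 1(b) and 2(b).* Take $t=t_j$. Since $dt_j^j\ge\sqrt d$, (2) gives
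$$\min\{\sqrt d/a_1^2,\ d/a_j^2\}\ge c\min\{\Phi_j(\theta),\ d/\lambda^2\}.\tag{6}$$
With probability at least $0.99$ we have $\|v\|\ge1/2$. The two normals then form an angle $\arctan(\theta\|v\|)>\theta/4$. Use the construction with $\lambda=0$ and with $\theta$ equal to eight times the target angle. Theorem 2(b) follows from Lemma 6(a).

For Theorem 1(b), run the verifier against the honest prover for $D_0$, and accept if its output is correct for $D_0$. Under $D_0$ this accepts with probability at least $2/3$. Under $D_v$ the same prover is a possible dishonest prover, so the average acceptance probability is at most $1/3+0.01$. Lemma 6(b) and (6) give the bound. ∎

### 5.3 Excess error

*Proof of Corollary 3.* We first show that
$$\Psi(\epsilon)=\max_{\epsilon\le\theta\le1}\min\{\Phi_3(\theta),\ d\theta^2/\epsilon^2\}.\tag{7}$$
The decreasing function $\Phi_3$ meets $d\theta^2/\epsilon^2$ at a single point $\theta^\circ\le\epsilon^\alpha$. Equating the terms of (1) with $d\theta^2/\epsilon^2$ gives the first three terms of $\Psi$, so $\Phi_3(\theta^\circ)$ is their minimum.

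- If $\theta^\circ\ge\epsilon$, the right side of (7) is $\Phi_3(\theta^\circ)\le\Phi_3(\epsilon)$, which is at most the fourth term.
- If $\theta^\circ<\epsilon$, the right side is $\Phi_3(\epsilon)<\Phi_3(\theta^\circ)<d$. Then (2), at $\theta=\epsilon$, gives $t_3^2\ge(\epsilon t_3)^{\kappa-1}>d^{-1/4}$. Hence $t_3=t_1$, and $\Phi_3(\epsilon)$ is the fourth term.

*Upper bound.* If $\theta^\circ<\epsilon$, verify to angle $c\epsilon/\ln^2(1/\epsilon)$ and apply Fact 2.

Otherwise, verify to angle $\theta=\theta^\circ$, obtaining $w$, and perform one round of margin-based learning (Balcan et al., 2007). The band $|\langle w,x\rangle|\le\beta\theta\ln(8e/\epsilon)$ has probability between $c\theta$ and $\tilde O(\theta)$. By the tail bound, a unit vector within angle $\theta$ of $w$ disagrees with $w$ outside the band with probability at most $\epsilon/8$. Among these vectors, minimize the empirical error on $n$ labeled examples from the band. By Fact 3, the excess error is at most $\epsilon/4+\tilde O(\theta\sqrt{d/n})$ for $n\ge d$. So $n=\tilde O(d\theta^2/\epsilon^2)=\tilde O(\Psi(\epsilon))$ suffices.

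*Lower bound.* Suppose $\|v\|\ge1/2$. The set $\{\theta\le u\le2\theta,\ \langle v,x'\rangle<-2\}$ has probability at least $c\theta$. On it, $m\ge c_0\lambda/2$ under $D_0$ and $m\le-c_0\lambda$ under $D_v$. The two excess errors of any classifier therefore sum to at least $c\lambda\theta$.

Put $\epsilon'=C\epsilon$, let $\theta$ attain the maximum in (7) for $\epsilon'$, and take $\lambda=\epsilon'/\theta$. No classifier is then correct for both instances. The argument for Theorem 1(b), together with (6), gives the lower bound $c\Psi(\epsilon')/\ln^2N$. Finally, $\Psi(\epsilon')\ge c\Psi(\epsilon)$. ∎

## 6 Conclusions and open problems

We determined the label complexity of verifying a halfspace under Tsybakov noise, for both angle and excess error. For $\alpha>1/3$, a first-order test is optimal in sufficiently high dimension. At higher accuracy, our optimal verifier also checks that the label signal is spread out.

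For $2/5<\alpha<1$, the rates $\Phi_2$ and $\Phi_3$ can differ by a power of $d$. It is open whether this gap follows from a standard hardness assumption, and whether adaptive queries let an efficient verifier close it. We have also not bounded the labels needed by an honest prover who does not know $D$.

## Appendix A: Key lemmas

### Proof of Lemma 1

The density bounds give
$$\mathbb P(0<u\le\sigma,\ z>0)\ge c_1\sigma,\qquad\mathbb P(0<u\le\sigma,\ |z|\le r)\le2U\sigma r.\tag{8}$$
Diagonalize $X=\sum_i\pi_ib_ib_i^\top$, with $b_i\perp w$. If $x^\top Xx<2\nu=r_0^2/2$, then $\sum_i\pi_i\mathbf 1\{|\langle b_i,x\rangle|\le r_0\}>1/2$. By (8) and Markov's inequality, such points of the band $0<u\le\sigma$ have probability at most $4U\sigma r_0\le c_1\sigma/2$. On the rest of the band, $\psi=1$ wherever $\langle g,x\rangle\ge0$. With (8), this proves item 1, and then item 2.

By item 2, the weight $\psi\mathbf 1\{|z|>r_0\}$ has mean at least $\mathbb E\psi/2$. Applying Fact 1 to it proves item 3.

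Finally, item 1 and the tail assumption give
$$\mathbb P_\psi(|\langle b,x\rangle|\ge r)\le C\sigma^{-1}e^{-r/\beta}\quad\text{for every unit }b.\tag{9}$$
The expectation in item 4 is therefore at most $C\sigma^{-1}e^{-\Lambda/(2\beta)}$. This is small enough when the constant in $\Lambda$ is large. ∎

### Proof of Lemma 2

Take $w=w^*$, so that $m>0$ almost surely on the band. Let $H(r)=\int_0^r\min\{1,\max\{0,s/\nu\}\}\,ds$, and minimize
$$F(g,X)=\mathbb E\big[\mathbf 1\{0<u\le\sigma\}\,m(x)\,H(q(x))\big]$$
over the pairs $(g,X)$ allowed in a certificate. The function $F$ is convex and differentiable, and $X$ ranges over a compact set.

We have $H(q)\ge\langle g,x\rangle_+-2\nu$. The map $g\mapsto\mathbb E[\mathbf 1\{0<u\le\sigma\}m\langle g,x\rangle_+]$ is continuous and positively homogeneous, and by (8) it is positive for $g\ne0$. So $F\to\infty$ as $\|g\|\to\infty$, and a minimizer exists.

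Optimality in $g$ gives $\mathbb E[\psi mx_\perp]=0$. Optimality in $X$, along the segment toward $bb^\top$, gives
$$\mathbb E[\psi mz^2]\ge\mathbb E[\psi m\,x^\top Xx]=\mathbb E[\psi m(q+\nu)]\ge\nu\,\mathbb E[\psi m].$$
The equality uses $\mathbb E[\psi m\langle g,x\rangle]=0$, and the last step uses $\psi q\ge0$. ∎

### Proof of Lemma 3

*The honest certificate.* Here $m\ge0$ on the support of $\psi$, and $\mu=\mathbb E_\psi[y]\ge\omega$. Since $0<\tilde u\le1$, both $\mathbb E_\psi[y\tilde u]$ and $\mathbb E_\psi[y\tilde u^2]$ lie in $[0,\mu]$. Lemma 2 then gives $S_2\le0$.

For mode 3, Lemmas 1 and 2 give
$$\nu\mu\le\mathbb E_\psi[mz^2]\le4\bar t^2\mu+\Lambda^2\,\mathbb E_\psi[m\mathbf 1\{|z|>2\bar t\}]+\nu\mu/4.$$
As $4\bar t^2\le\nu/4$, the last expectation is at least $\nu\mu/(2\Lambda^2)$. Hence $\mathbb E_\psi[yQ_b]\le t\mu-\bar t\nu\mu/(2\Lambda^2)=0$.

*A false certificate.* Let $b$ be the normalized projection of $w^*$ onto $w^\perp$. Then $\langle w^*,x\rangle$ is a positive multiple of $z+a\tilde u$, where $a=\sigma\cot\angle(w,w^*)$ and $|a|\le t$. On the support of $\psi$, we thus have $mz=|m||z|$ whenever $|z|>t$.

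In mode 1, (3) implies $t\le r_0$. By Lemma 1,
$$\mathbb E_\psi[yz]\ge r_0\omega-t^2/(2r_0)\ge r_0\omega/2\ge4\rho.$$

In mode 3, we have $z+Q_b=z\mathbf 1\{|z|>t\}-\bar t\,\mathbf 1\{|z|>2\bar t\}$. Its product with $m$ is nonnegative, and is at least $|m|r_0/2$ when $|z|>r_0$. So $\mathbb E_\psi[yz]+S_3\ge r_0\omega/2\ge4\rho$.

In mode 2, put $p_i=|\mathbb E_\psi[y\tilde u^i]|$ and
$$G=\mathbb E_\psi[y(z+a\tilde u)]=\mathbb E_\psi\big[|m|\,|z+a\tilde u|\big]\ge r_0\omega/2.$$
Use $z^2=(z+a\tilde u)(z-a\tilde u)+a^2\tilde u^2$, and split according to whether $|z|\le\Lambda$. This gives
$$\mathbb E_\psi[yz^2]\le(\Lambda+1)G+4\,\mathbb E_\psi[z^2\mathbf 1\{|z|>\Lambda\}]+t^2p_2\le2\Lambda G+t^2p_2.$$
Condition (3) implies $t^2\le\nu/2$ and $\Lambda t\le\nu/8$. Also, $tp_1\ge G-\mathbb E_\psi[yz]$. Therefore
$$S_2\ge\tfrac\nu2tp_1-2\Lambda tG\ge\tfrac\nu4G-\tfrac\nu2\mathbb E_\psi[yz]\ge4\rho-\|\mathbb E_\psi[yx_\perp]\|.\qquad∎$$

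### Proof of Lemma 4

*Line 3.* Let $M=\|\mathbb E_\psi[yx_\perp]\|$. By Lemma 1, the covariance of $yx_\perp$ is at most $2\Lambda^2I$. The inner product of two independent batch means has expectation $M^2$ and variance at most $4\Lambda^2M^2/n+4d\Lambda^4/n^2$. Take $n\ge C\Lambda^2\sqrt d/\rho^2$. By Chebyshev's inequality, its error is below $\frac12\max\{M^2,\rho^2\}$ with probability at least $0.99$.

*Mode 2.* By (9), every one-dimensional marginal has fourth moment $O(\Lambda^4)$ under $\mathbb P_\psi$. Cauchy–Schwarz gives $\|\mathbb E_\psi[\|x_\perp\|^2x_\perp x_\perp^\top]\|=\tilde O(d)$. A union bound over coordinates in (9) gives $\mathbb E\max_{i\le n}\|x_i\|^4=\tilde O(d^2)$.

By Fact 4 and Markov's inequality, with probability at least $0.99$ the matrix in $S_2$ is estimated within $\tilde O(\sqrt{d/n}+d/n)$ in operator norm. With the same probability, the two scalars are estimated within $O(n^{-1/2})$. Multiplying these errors by $t$ gives the claim.

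*Mode 3.* The function
$$Q_b+\bar t=\bar t\,\mathbf 1\{|z|\le2\bar t\}-z\mathbf 1\{|z|\le t\}$$
takes values in $[0,2\bar t]$. It vanishes outside a slab of $\mathbb P_\psi$-probability at most $\bar t/r_0$. For $r>0$, the sets $\{\pm y(Q_b+\bar t)>r\}$ lie in that slab. They are Boolean combinations of a bounded number of affine halfspaces in $(x,y)$, so they form a class of VC dimension $O(d)$.

Apply Fact 3 to this class and integrate over $r\in(0,2\bar t]$. Uniformly in $b$, the mean of $y(Q_b+\bar t)$ is estimated within $\tilde O(\sqrt{d\bar t^3/n}+d\bar t/n)$. The mean of $y\bar t$ is estimated within $O(n^{-1/2})$ with probability at least $0.99$. Since $\bar t=\tilde O(t)$, the claim follows. ∎

### Proof of Lemma 5

By symmetry, assume $u>0$. Since $\varphi(0)-\varphi(\bar\tau)\ge c\bar\tau^2$, we have
$$B(\tau)\le Ce^{-\tau^2/2}\bar\tau^{-2}\mathbf 1\{\tau\ge t\}.$$
The function $(\theta\tau)^{\kappa-1}/\tau^2$ is monotone, and by (2) it is at most one at both ends of $[t,1]$. So $|f|$ is at most an absolute constant times $c_0$, and we choose $c_0$ to make $|f|\le1/20$.

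Almost everywhere, $f$ has the sign of $u+\theta z$ and $|f|\ge s(u)$. Also $f_0(u)\ge s(u)/2$. In both instances, then, $|m|\ge\frac{c_0}2\min\{|u|,1\}^{\kappa-1}$. This gives Definition 1 with $A_0=(4/c_0)^{\alpha/(1-\alpha)}$.

The choice of $B$ gives
$$\mathbb E[Zh(Z)]=s(u)\big(3\varphi(\tau)-B(\tau)(\varphi(0)-\varphi(\bar\tau))\big)=3s(u)\varphi(\tau)\mathbf 1\{\tau<t\},$$
which proves the first bound.

Let $J=(-\bar\tau,0)$. The function $h$ is the centered version of $s(u)(-3\cdot\mathbf 1\{z\le-\tau\}+B\mathbf 1_J)$. Moreover, $\|T_{1/2}\mathbf 1_J\|_2^2$ is the probability that two standard normals with correlation $1/4$ both lie in $J$, which is at most $\bar\tau^2$. Hence
$$\|T_{1/2}h\|_2^2\le Cs(u)^2(e^{-\tau^2/4}+B^2\bar\tau^2),\qquad\mathbb E\,h(\sqrt2Z)^2\le Cs(u)^2(e^{-\tau^2/4}+B^2\bar\tau).$$
For $\tau\ge1$, both are at most $C(\lambda^2+\theta^{2\kappa-2})$. For $\tau<1$, they are at most $C\theta^{2\kappa-2}+C(\theta\tau)^{2\kappa-2}\tau^{-j}\mathbf 1\{\tau\ge t\}$, with $j=2$ and $j=3$ respectively. The last term is largest at an endpoint of $[t,1]$. ∎

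### Proof of Lemma 6

In this proof, $c$ is the constant in the hypothesis on $n$. It is chosen last.

**Step 1: The pool.** Let $K=\lfloor d'/(30000\ln N)\rfloor$, which exceeds a large constant by (4). For $S\subseteq[N]$, let $\Gamma_S=(\langle x_i',x_l'\rangle/d')_{i,l\in S}$. Apply Fact 5 with $r=4\sqrt{k\ln N}$ and take a union bound. With probability at least $0.99$,
$$\|\Gamma_S-I\|\le\delta_k:=15\sqrt{k\ln N/d'}\le1/8\qquad\text{whenever }1\le|S|=k\le2K.$$
Fix such a pool. Put $z_i=\langle v,x_i'\rangle$, so that $z_S\sim\mathcal N(0,\Gamma_S)$. Define
$$m_i=f_0(u_i),\qquad h_i(z)=\frac{f(u_i,z)-m_i}{1-|m_i|},\qquad M_S=\mathbb E_v\prod_{i\in S}h_i(z_i).$$
Note that $|h_i|\le1/8$.

**Step 2: Moments.** Let $1\le|S|=k\le2K$ and $r^2=2\delta_k\le1/4$. The matrix $\Gamma'=I+(\Gamma_S-I)/r^2$ has eigenvalues $\gamma_l\in[\frac12,\frac32]$. The vector $z_S$ is distributed as $rz'+\sqrt{1-r^2}z''$, with independent $z'\sim\mathcal N(0,\Gamma')$ and $z''\sim\mathcal N(0,I)$. Thus $M_S=\mathbb E\prod_{i\in S}T_rh_i(z_i')$.

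The density of $\mathcal N(0,\Gamma')$ relative to $\mathcal N(0,I)$ has second moment $\prod_l(\gamma_l(2-\gamma_l))^{-1/2}\le2^k$. By Cauchy–Schwarz, $M_S^2\le2^k\prod_{i\in S}\|T_rh_i\|_2^2$.

The operator $T_r$ multiplies the $l$-th Hermite coefficient by $r^l$, and $h_i$ is centered. Hence
$$\|T_rh_i\|_2^2\le r^2\big(\mathbb E[Zh_i(Z)]\big)^2+(2r)^4\|T_{1/2}h_i\|_2^2\le C(a_1^2\delta_k+a_2^2\delta_k^2).$$
Since $a_2\le a_3$, the hypothesis on $n$ gives, for either value of $j$,
$$M_S^2\le\Big(\frac{Cck}{n\ln N}\Big)^k.\tag{10}$$
The density of $\mathcal N(0,\Gamma_S)$ is at most $2^k$ times that of $\mathcal N(0,2I)$, so also
$$\mathbb E_v\prod_{i\in S}h_i(z_i)^2\le(Ca_3^2)^k.\tag{11}$$

**Step 3: Part (a).** The products $\chi_S=\prod_{i\in S}(y_i-m_i)/\sqrt{1-m_i^2}$ are orthonormal under $D_0$, and $|\mathbb E_v\mathbb E_{D_v}\chi_S|\le|M_S|$. Expand $p$ in this basis. By Cauchy–Schwarz and (10), the square of the left side of (5) is at most
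$$\operatorname{Var}_{D_0}(p)\sum_{k=1}^K\binom nk\Big(\frac{Cck}{n\ln N}\Big)^k\le0.01\operatorname{Var}_{D_0}(p)$$
for small $c$.

**Step 4: Reduction to a decision tree.** For part (b), generate $y_i$ as follows. With probability $|m_i|$, set it to $\operatorname{sign}m_i$. Otherwise set it to an independent bit $\xi_i\in\{\pm1\}$. Uniform bits give $D_0$, and bits with means $h_i(z_i)$ give $D_v$.

Fix these coin flips and the algorithm's randomness. Acceptance becomes a function $F:\{\pm1\}^N\to\{0,1\}$ computed by a decision tree. We may assume that $n\le N$ and that every path queries exactly $n$ distinct bits.

From now on, $\xi$ is uniform and independent of $v$. Let $i_1,\dots,i_n$ be the queried indices, and set
$$Y_l=\xi_{i_l}h_{i_l}(z_{i_l}),\qquad W=\sum_lY_l^2,\qquad P(\zeta)=\prod_l(1+\zeta Y_l)=\sum_k\zeta^ke_k.$$
For $\zeta\in[-1,1]$, $\mathbb E_\xi[FP(\zeta)]$ is the acceptance probability when the bits have means $\zeta h_i(z_i)$. That probability also equals $\sum_S\hat F(S)\zeta^{|S|}\prod_{i\in S}h_i(z_i)$. Comparing coefficients gives $\mathbb E[Fe_k]=\sum_{|S|=k}\hat F(S)M_S$. By Fact 6 and (10),
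$$\sum_{k=1}^K|\mathbb E[Fe_k]|\le\sum_{k\ge1}(Cc)^{k/2}\le0.01.\tag{12}$$

**Step 5: Truncation.** Given $v$, each $Y_l$ has conditional mean zero, and $Y_l^2$ is determined by the earlier answers. So for complex $\zeta$, the partial products of $|1+\zeta Y_l|^2/(1+|\zeta|^2Y_l^2)$ form a martingale with mean one. It follows that $\mathbb E[|P(\zeta)|^2e^{-|\zeta|^2W}]\le1$.

Averaging over the circle $|\zeta|=r$ gives $\mathbb E[e_k^2e^{-r^2W}]\le r^{-2k}$. By Cauchy–Schwarz, for every $r>0$ and every event $\mathcal E\subseteq\{W\le V\}$,
$$\mathbb E[|e_k|\mathbf 1_{\mathcal E}]\le r^{-k}e^{r^2V/2}\sqrt{\mathbb P(\mathcal E)}.\tag{13}$$

Let $V_i=2^iK/8$ for $i\ge0$. Consider the sum of $Y_{l_1}^2\cdots Y_{l_{2K}}^2$ over ordered tuples of distinct indices. Since $Y_l^2\le1/64$, on the event $W>V_i$ this sum is at least $(W-2K/64)^{2K}\ge(V_i/2)^{2K}$. The queried set is independent of $v$, so (11) bounds the expectation of the sum by $(Cna_3^2)^{2K}$. As $na_3^2\le CcK$, for small $c$ we obtain
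$$\mathbb P(W>V_i)\le(2^{-i}/4)^{2K}.$$

Apply (13) with $r=2$ on $\{W\le V_0\}$, and with $r=2^{-i/2}$ on $\{V_i<W\le V_{i+1}\}$. This yields
$$\sum_{k>K}\mathbb E[|e_k|\mathbf 1\{W\le V_0\}]\le(e^{1/4}/2)^K,$$
$$\sum_{k=0}^K\mathbb E[|e_k|\mathbf 1\{W>V_0\}]\le(K+1)(e^{1/8}/4)^K\sum_{i\ge0}2^{-iK/2}.$$
Both are at most $0.01$ for large $K$. Since $P(1)\ge0$ and $e_0=1$, these bounds and (12) give
$$\mathbb E[FP(1)]\ge\mathbb E[FP(1)\mathbf 1\{W\le V_0\}]\ge\sum_{k=0}^K\mathbb E[Fe_k]-0.02\ge\mathbb EF-0.03.$$
The left side is the average acceptance probability under $D_v$, and $\mathbb EF$ is the acceptance probability under $D_0$. Averaging over the fixed randomness, and allowing $0.01$ for exceptional pools, proves (b). ∎

## Appendix B: Auxiliary lemmas

**Fact 1.** For $0\le\psi\le1$, we have $\mathbb E[\psi|m|]\ge c(\mathbb E\psi)^\kappa$.

*Proof.* Let $p=\mathbb E\psi$ and $r=(p/(2A))^{\kappa-1}$. Definition 1 at $1/2$ forces $A\ge2^{1/(\kappa-1)}$, so $r\le1/2$. Then $\mathbb P(|m|\le2r)\le p/2$, and hence $\mathbb E[\psi|m|]\ge rp$. ∎

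**Fact 2** (Zhang and Li, 2021, Lemma 26). Under a well-behaved marginal, two halfspaces at angle $\gamma$ disagree with probability at most $4U\beta^2\gamma\ln^2(6/s)+s$, for every $s\in(0,1)$.

**Fact 3** (Relative VC bound; Boucheron et al., 2005, Section 5). Suppose a class of sets has VC dimension $V\ge1$, and each set has probability at most $p$. With probability at least $0.99$, all empirical probabilities from $n\ge2$ samples have error at most $C(\sqrt{pV\ln n/n}+V\ln n/n)$.

**Fact 4** (Tropp, 2016). Independent centered symmetric $d\times d$ random matrices $M_i$ satisfy
$$\mathbb E\Big\|\sum_iM_i\Big\|\le C\sqrt{\ln d}\,\Big\|\sum_i\mathbb EM_i^2\Big\|^{1/2}+C\ln d\,\big(\mathbb E\max_i\|M_i\|^2\big)^{1/2}.$$

**Fact 5** (Davidson and Szarek, 2001). For $k\le d'$, all singular values of a $d'\times k$ standard Gaussian matrix lie within $\sqrt k+r$ of $\sqrt{d'}$, with probability at least $1-2e^{-r^2/2}$.

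**Fact 6** (Sherstov et al., 2021, Theorem 1.8). If $F:\{\pm1\}^N\to\{0,1\}$ is computed by a decision tree of depth $n$, and $N\ge2$, then for every $k\ge1$,
$$\sum_{|S|=k}|\hat F(S)|\le C^k\sqrt{\tbinom nk(1+\log N)^{k-1}}\le\Big(\frac{C'n\ln N}{k}\Big)^{k/2},$$
where $C$ and $C'$ are absolute constants.
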